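# Horizon-Free Workload Balance for Nurse Assignment with Known Stays and Steady Care

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nurse assignment in a unit whose patients come and go but never change nurses. Stays are known in advance. The care of each patient is random, constant over the stay, and scaled to have second moment at most one. Correlation between patients is arbitrary. We prove that every fractional assignment can be rounded so that, in every period, the expected squared error summed over the nurses is at most an absolute constant times the number of patients present. The constant does not depend on the horizon, the number of nurses, or the number of scenarios. The core is a vector balancing theorem: vectors of length at most one attached to intervals can be signed so that, at every point covered by $m$ intervals, the signed sum has length $O(\sqrt m)$. This order is best possible. We also determine the cost of even caseloads for identical nurses and deterministic care. If there are never more than $k$ patients per nurse on average, then keeping caseloads within $s$ of one another, where $1\le s\le\sqrt k/6$, costs a worst-case overload of $\Theta(k/s)$.

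**Keywords:** nurse assignment, stochastic programming, continuity of care, vector balancing

## 1 Introduction

A charge nurse would like to divide the work evenly, to give each nurse about the same number of patients, and to leave each patient with one nurse. Admissions and discharges put these aims in conflict. An assignment that is balanced now may be badly unbalanced after a few patients leave.

Punnakitikashem, Rosenberger, and Behan [18] formulated nurse assignment as a two-stage stochastic integer program, called SPA. Their model has random care, differences among nurses, and no reassignment. They add patient-to-nurse ratio constraints and remark that these could exclude the best assignment, although they found no example in practice. Their work suggests two questions. How well can a single assignment remain balanced while the patients turn over? How much balance do even caseloads then cost?

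With $k$ patients per nurse, a random assignment has an error of order $\sqrt k$ in a typical period. Over a long horizon, however, it has periods in which one nurse receives far too much work. A union bound over the periods costs a factor that grows with the horizon. The Lovász local lemma does not directly help, because one long stay can overlap arbitrarily many short ones. In this paper, we show that for known stays and steady care, an error of order $\sqrt k$ can be attained in all periods at once.

The rest of Section 1 reviews earlier work and lists our results. Section 2 gives the model and the rounding theorem. Section 3 presents the vector balancing theorem and its algorithm, and Section 4 gives matching lower bounds. Section 5 discusses open questions. The longer proofs are in the appendix.

### 1.1 *Overview of Earlier Work*

#### 1.1.1 *Nurse Assignment*

Mullinax and Lawley [17] balance nurses' workloads with a deterministic integer program. The stochastic model of [18] is solved by Benders' decomposition and evaluated computationally. Independent randomized rounding [19] of its linear relaxation controls the error in an average period, but not in the worst one.

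#### 1.1.2 *Temporary Tasks*

In scheduling, jobs with fixed arrival and departure times are called temporary tasks. Azar et al. [3] and Armon et al. [2] give approximation schemes for the peak load on a fixed number of machines. Hwang [13] gives an efficient approximation scheme for tasks with vector demands. For unit demands, Antoniadis et al. [1] prove the following statement, which we use in Section 3.3: intervals can be colored with any given number of colors so that, at every point, the color counts differ by at most one.

For vectors in a fixed dimension $d$, one can group similar vectors and apply [1] to each group. If at most $m$ intervals share a point, this gives an error of order $m^{d/(d+1)}$. We are not aware of an earlier bound of order $\sqrt m$ for arbitrary intervals that is independent of the horizon, even in the plane.

#### 1.1.3 *Vector Balancing*

If $m$ unit vectors arrive one at a time and never leave, a greedy choice of signs keeps the length of their sum at most $\sqrt m$. An adversary can force this value in the plane. Spencer [20] and Bárány [6] study such games. If the sequence is known in advance, the error can be bounded in terms of the dimension alone [7]. Bansal et al. [5] and Kulkarni et al. [14] study sums along the root paths of a tree, which correspond to stays that are pairwise nested or disjoint. The greedy rule works for such stays as well. The difficulty in our problem comes from stays that partially overlap.

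### 1.2 *Contribution*

The paper contains three results.

- *Vector Balancing on Intervals.* Vectors of Euclidean length at most one on arbitrary intervals have a signing with error $O(\sqrt m)$ wherever $m$ intervals meet. The constant is absolute (Theorem 3). This is the main result.
- *Balance in Every Period.* For known stays and steady care, every fractional assignment has a rounding whose error in each period depends only on the number of patients then present (Theorem 1). Nurses may differ, and scenarios are arbitrary.
- *Cost of Even Caseloads.* For identical nurses and deterministic care, we determine the tradeoff between caseload balance and workload balance up to a constant factor, for caseload differences up to $\sqrt k/6$ (Proposition 6 and Theorem 7).

We borrow several ideas. Splitting intervals at successive points follows the pillar method of Davies and McCarty [9] and Davies [8] for coloring circle graphs. We use the Gram–Schmidt walk [4], with coordinate vectors appended as in [12]. The passage from signs to assignments follows [15] and [10]. The lower bound unfolds a balancing game into a tree, as in [5, 14]. A related conflict between counts and loads in online scheduling appears in [11].

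## 2 Model Description

Let $P$, $N$, and $T$ be finite sets of patients, nurses, and consecutive integer periods. Let $\Xi$ be a finite set of scenarios with probabilities $\phi^\xi$, and let $\mathbb E$ denote expectation over $\Xi$. When the horizon covers several shifts, a nurse represents a position whose patients are handed over together. Throughout, $C$ denotes an absolute constant whose value may change from line to line.

### 2.1 *Model Assumptions*

The first assumption comes from [18].

**Assumption A1.** Each patient $p$ is assigned to one nurse from a given set $N(p)$ and keeps that nurse.

The next two assumptions restrict the model of [18].

**Assumption A2.** Each patient $p$ is present during a known interval of periods $I_p$, called the *stay*.

**Assumption A3.** In scenario $\xi$ and in each period of the stay, patient $p$ generates direct care $d^\xi_{pn}\ge0$ and indirect care $e^\xi_{pn}\ge0$ if assigned to nurse $n$. Care is measured in units for which $\mathbb E\,d_{pn}^2\le1$ and $\mathbb E\,e_{pn}^2\le1$.

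Direct care is given at once, and indirect care may be postponed within the shift. We call the nurses *identical* if $N(p)=N$ for every $p$ and the care does not depend on $n$.

### 2.2 *Stochastic Model for a Long Horizon*

Let $P_t=\{p:t\in I_p\}$ and $k_t=|P_t|/|N|$. A *fractional assignment* is a vector $x\ge0$ with $\sum_n x_{pn}=1$ and $x_{pn}=0$ for $n\notin N(p)$. An *assignment* is a binary fractional assignment. The direct care, newly generated indirect care, and caseload of nurse $n$ in period $t$ are

$$D_{tn}(x)=\sum_{p\in P_t}d_{pn}x_{pn},\qquad H_{tn}(x)=\sum_{p\in P_t}e_{pn}x_{pn},\qquad K_{tn}(x)=\sum_{p\in P_t}x_{pn}.$$

We define the *error* $\delta_{tn}\ge0$ of an assignment $X$ relative to $x$ by

$$\delta_{tn}^2=\mathbb E\big[D_{tn}(X-x)^2\big]+\mathbb E\big[H_{tn}(X-x)^2\big]+K_{tn}(X-x)^2 .$$

**Theorem 1.** *Suppose Assumptions A1–A3 hold.*

*(a) For every fractional assignment $x$, there is an assignment $X$ with*

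$$\sum_{n\in N}\delta_{tn}^2\le C|P_t|\qquad\forall t\in T. \tag{1}$$

*(b) If the nurses are identical and $x_{pn}=1/|N|$, there is an assignment with $\delta_{tn}\le C\sqrt{1+k_t}$ for all $t\in T$ and $n\in N$.*

*Both assignments can be found by a randomized algorithm in an expected polynomial number of arithmetic operations.*

Part (a) tolerates uncorrelated fluctuations. Suppose the care in period $t$ includes an extra term $z_{tpn}$, with $\mathbb E z_{tpn}^2\le1$ and $\mathbb E z_{tpn}z_{tp'n}=0$ for $p\ne p'$. These terms have total squared error at most $\sum_{p\in P_t}\sum_n(X_{pn}-x_{pn})^2\le2|P_t|$. By the triangle inequality, only the constant in (1) changes.

In SPA, the workload of a nurse is the direct and indirect care performed in a period. It is charged a nondecreasing convex piecewise linear penalty. Let $\alpha$ bound the slopes of these penalties.

**Corollary 2.** *Under Assumptions A1–A3, every feasible solution of the linear relaxation of SPA, without ratio constraints, can be rounded so that the expected penalty in each period $t$ increases by at most $C\alpha|N|\sqrt{k_t}$.*

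*Proof.* Take $X$ from Theorem 1(a), and fix $t$, $n$, and $\xi$. If $H_{tn}(X)\le H_{tn}(x)$, scale down the given schedule for the indirect care generated in period $t$. Otherwise, keep that schedule and perform the surplus in period $t$. The workload in period $t$ then increases by at most $|D_{tn}(X-x)|+|H_{tn}(X-x)|$. By Cauchy–Schwarz and (1), the expected sum over the nurses is at most $C\sqrt{|N||P_t|}=C|N|\sqrt{k_t}$. □

The expected penalty of the worst period can be minimized over the relaxation by linear programming. Corollary 2 therefore gives an additive guarantee for that objective that does not depend on the horizon.

## 3 Algorithmic Approach

We regard a patient's care as a vector indexed by the scenarios. Theorem 1 then follows from the next result.

**Theorem 3.** *Let $(I_p)_{p\in P}$ be a finite family of intervals of integers, and let $v_p$ be vectors with $\|v_p\|\le1$ in a Euclidean space of any dimension. There are signs $\varepsilon_p\in\{-1,1\}$ such that*

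$$\Big\|\sum_{p\in P_t}\varepsilon_pv_p\Big\|^2\le C|P_t|\qquad\text{for every }t. \tag{2}$$

*They can be found in an expected polynomial number of arithmetic operations.*

We divide the stays into batches arranged in a tree, and we sign the batches from the root down.

### 3.1 *Pivot Decomposition*

Replace the stay $\{a,\dots,b\}$ by the open real interval $(a-\frac12,b+\frac12)$. Each node of the tree is an open interval $J$, called a *cell*. It carries a measure $\mu_J$ on the endpoints of earlier stays that lie inside it. The root is $\mathbb R$, with the zero measure.

---

**Algorithm 1** Pivot Decomposition of $(J,\mu_J)$.

1. If no stay is contained in $J$, stop.
2. If $\mu_J\ne0$, choose as the *pivot* $c$ an atom of $\mu_J$ with at most half of the mass strictly on each side. Otherwise, let $c$ be any noninteger point of a stay contained in $J$.
3. Let the *batch* $B_J$ consist of the stays that are contained in $J$ and contain $c$. It may be empty.
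4. Order $B_J$ by increasing left endpoint, and also by decreasing right endpoint, breaking ties arbitrarily. Give mass $1/r^2$ to the $r$th left endpoint and to the $r$th right endpoint.
5. For each component $J'$ of $J\setminus\{c\}$, let $\mu_{J'}$ be $\frac32\mu_J$ restricted to $J'$, plus the new masses lying in $J'$. Apply the algorithm to $(J',\mu_{J'})$.

---

Every internal node either has a nonempty batch or uses an endpoint as its pivot, and no point is a pivot twice. Hence there are at most $3|P|$ internal nodes. Every stay belongs to exactly one batch, and no pivot is an integer. A *prefix* of a batch is an initial segment of either of its two orders.

Fix a period $t$. Let $J_0\supset J_1\supset\cdots$ be the internal cells containing $t$, with batches $B_0,B_1,\dots$. Define

$$A_i=B_i\cap P_t,\qquad A_{ij}=\{p\in B_i:I_p\supseteq J_j\}\quad(i<j).$$

The sets $A_i$ partition $P_t$. Let $\lambda(q)=7+5\ln q$.

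**Lemma 4.** *The sets $A_{ij}\subseteq A_i$ are prefixes of $B_i$. If $A_{ij}\ne A_i$, then $j-i\le\lambda(|A_i|)$.*

Thus the stays of a batch that are present at $t$ soon cover the entire current cell. The delay depends only on how many of them are present at $t$, however large the batch is elsewhere.

### 3.2 *Signing Algorithm*

For a set $A$ of signed stays, write $\sigma(A)=\sum_{p\in A}\varepsilon_pv_p$. The next lemma signs one batch.

**Lemma 5.** *Let $B$ be a finite set with two orders. Suppose we are given vectors $\|v_p\|\le1$, real numbers $a_p$, and a finite family of test vectors $u$ with positive weights $\omega_u$ of sum at most one. For a nonempty prefix $A$, put*

$$a(A)=\max_{p\in A}|a_p|,\qquad m(A)=|A|+\sqrt{a(A)}.$$

*There are signs, computable in an expected polynomial number of operations, such that for every nonempty prefix $A$ and every test vector $u$,*

$$\|\sigma(A)\|\le C\,m(A)^{1/2}, \tag{3}$$

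$$|\langle\sigma(A),u\rangle|\le C\,m(A)^{1/4}\sqrt{\ln(3/\omega_u)}\;\|u\|, \tag{4}$$

$$\sum_{p\in A}\varepsilon_pa_p\le2|A|-a(A). \tag{5}$$

---

**Algorithm 2** Signing Algorithm. Visit the internal cells $J$ from the root down.

1. Let $g_J$ be the signed sum over the stays in ancestor batches that contain $J$.
2. Set $a_p=2\langle g_J,v_p\rangle$ for each $p\in B_J$.
3. For the ancestor $h\ge1$ levels above $J$, and the prefix $A$ of length $r\ge1$ in either of its orders, take $\sigma(A)$ as a test vector with weight $1/(8h^2r^2)$. Do this for all such $h$ and $r$.
4. Sign $B_J$ by Lemma 5.

---

The weights in Step 3 sum to at most $2(\pi^2/6)^2/8<1$. Inequality (5) plays the role of the greedy rule, and it handles the earlier stays that cover the cell. Inequality (4) handles the remaining earlier stays. Its exponent $1/4$ leaves enough room to pay for the logarithmic delay in Lemma 4.

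The proofs of Lemmas 4 and 5 and of Theorems 3 and 1 are in the appendix.

### 3.3 *Patient-to-Nurse Ratio Constraint*

Theorem 1(b) allows caseloads to differ by order $\sqrt{k_t}$. The ratio constraints of [18], imposed in every period, are much stricter:

$$K_{tn}(X)\le\lceil k_t\rceil\qquad\forall t\in T,\ n\in N. \tag{6}$$

To study the range between the two, consider identical nurses, deterministic direct care $w_p\in[0,1]$, and no indirect care. The *spread* of an assignment is the largest difference between two caseloads in the same period. Its *overload* is the largest amount by which a nurse's workload exceeds the average workload of the same period. Spread at most one implies (6).

**Proposition 6.** *In this setting, suppose $k_t\le k$ for all $t$. For every integer $s\ge1$, some assignment has spread at most $s$ and overload at most $k/s+s$.*

*Proof.* Divide the patients into $s$ classes, with $w_p\in[(i-1)/s,i/s]$ in class $i$. Assign each class by the balanced coloring of [1]. The spread is at most $s$. If $q_i$ patients of class $i$ are present, a nurse's workload is at most $\sum_i(i/s)(q_i/|N|+1)$. The average workload is at least $\sum_i((i-1)/s)\,q_i/|N|$. The difference is at most $k/s+s$. □

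## 4 Worst-Case Study

In this section, we show that Proposition 6 has the correct order for $s\le\sqrt k/6$, and that the square root in Theorems 1 and 3 cannot be improved.

### 4.1 *Problem Instances*

Fix $|N|\ge2$ and positive integers $k$ and $s$, and put $b=\lfloor|N|/2\rfloor$. We build a tree with levels $0,\dots,2k-1$, whose nodes have labels in $[-s,s]$. The root has label $0$. A node above the last level with label $y$ has one child for each value

$$y+c-b/|N|\in[-s,s],\qquad c\in\{0,\dots,b\},$$

and that value is the child's label. A node with label $y$ has $b$ patients, each requiring care $(1-y/s)/2$.

Traverse the tree in depth-first order. On entering a node, admit its patients one at a time, with one period after each admission. Discharge them on leaving its subtree. At most $2kb\le k|N|$ patients are ever present.

### 4.2 *Results*

**Theorem 7.** *In this instance, some assignment has overload at most $1$. Every assignment with spread at most $s$ has overload at least*

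$$\frac{k}{18s}-\frac{3s}{4}. \tag{7}$$

*When $s=1$, the same lower bound holds for every assignment satisfying (6).*

The proof is in the appendix. For $s\le\sqrt k/6$, the bound (7) is at least $k/(30s)$, while Proposition 6 gives at most $2k/s$. The worst-case cost of spread $s$ is therefore $\Theta(k/s)$. In particular, constraints (6) can raise the overload from $1$ to order $k$.

Now let $k\ge36$ and $s=\lfloor\sqrt k/6\rfloor$. Every assignment has either spread at least $s+1$ or overload at least $\sqrt k/5$. In both cases $\delta_{tn}\ge\sqrt k/12$ for some $t$ and $n$. Hence Theorem 1(b) is sharp up to the constant, even for deterministic care. Taking two nurses shows the same for Theorem 1(a), and for Theorem 3 with the planar vectors $(1,w_p)/\sqrt2$.

### 4.3 *Alternative Assumptions*

Theorem 3 fails completely if each stay may be a union of two intervals. We adapt Hoffman's tree example (see [16]).

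Take two nurses, unit care, and a complete $m$-ary tree of depth $m$ whose nonroot nodes are the patients. Create one period for each leaf, in order, during which the patients on its root path are present. Afterwards, create one period for each internal node, during which its children are present. Every patient has two stays, and every period has $m$ patients.

If each set of siblings uses both nurses, we can follow patients of the first nurse from the root to a leaf. Thus every assignment has a period in which one nurse has all $m$ patients. Filling the gap between the two stays with zero care shows that, when care may fluctuate arbitrarily, the error cannot be bounded by $C\sqrt m$ with $m$ the number of patients requiring care.

## 5 Conclusions and Future Research

For known stays and steady care, one assignment keeps the error at order $\sqrt k$ in every period of an arbitrarily long horizon. No smaller order can be guaranteed for workloads and caseloads together. For identical nurses and deterministic care, tightening the caseload spread to $s\le\sqrt k/6$ costs a worst-case overload of order $k/s$.

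These are worst-case results. We have not optimized the constants, and the instances of Section 4 have exponentially long horizons. They do not contradict the good performance of ratio constraints on the single shifts tested in [18].

Three questions remain. Can the right side of (2) be replaced by $C\sum_{p\in P_t}\|v_p\|^2$? For bounded care, is there a bound of order $\sqrt{|P_t|\log(2|\Xi|)}$ that holds in every scenario? Does the upper bound $O(k/s)$ extend to the root-mean-square error under random care?

## Appendix

We first prove Lemmas 4 and 5, and then Theorems 3, 1, and 7.

*Proof of Lemma 4.* Every cell has total mass at most $8$. This holds at the root. A child inherits at most $\frac32\cdot\frac12\cdot8=6$. It receives at most $\sum_r r^{-2}<2$ in new mass, because it contains only left endpoints or only right endpoints of its parent's batch.

By symmetry, suppose $t$ lies to the right of the pivot of $J_i$. Then so does $J_j$. A stay of $B_i$ contains $t$ exactly when its right endpoint exceeds $t$. It contains $J_j$ exactly when its right endpoint is at least $\sup J_j$. Hence $A_{ij}\subseteq A_i$ are prefixes in the order of right endpoints.

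If $p\in A_i\setminus A_{ij}$, its right endpoint lies in $J_j$ and has rank at most $|A_i|$. The mass of that point in $\mu_{J_j}$ is at least $(3/2)^{j-i-1}/|A_i|^2$. Therefore

$$j-i\le1+\log_{3/2}(8|A_i|^2)\le\lambda(|A_i|).\qquad\square$$

We use the following result of Bansal, Dadush, Garg, and Lovett [4]. Given vectors $b_p$ of Euclidean length at most one, a polynomial-time algorithm draws random signs such that $Y=\sum_p\varepsilon_pb_p$ satisfies

$$\mathbb E\exp\langle\theta,Y\rangle\le\exp(20\|\theta\|^2)\qquad\text{for all }\theta.$$

Here and in Lemma 8, expectations are over the signs. It follows that, for $y>0$,

$$\Pr\big(|\langle\theta,Y\rangle|>y\|\theta\|\big)\le2\exp(-y^2/80),\qquad \mathbb E\langle\theta,Y\rangle^4\le C\|\theta\|^4. \tag{8}$$

The symbols $\mathbf f_p$ and $\mathbf f_h$ denote standard basis vectors.

**Lemma 8.** *Let $\ell\ge2$ be an integer, and let $R$ be a set with two orders and $|R|\le2^{\ell-1}$. Let $\|z_p\|\le1$ for $p\in R$, and let test vectors $u$ have positive weights $\omega_u$ of sum at most one. There are signs, computable in an expected polynomial number of operations, such that $z(A)=\sum_{p\in A}\varepsilon_pz_p$ satisfies*

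$$\|z(A)\|\le C2^{\ell/2},\qquad |\langle z(A),u\rangle|\le C\ell\sqrt{\ell+\ln(1/\omega_u)}\,\|u\|$$

*for every prefix $A$ and every test vector $u$.*

*Proof.* For $i=0,\dots,\ell-1$, cut each order into consecutive *blocks* of size $2^i$, allowing the last block to be shorter. There are at most $2^{\ell-i}$ blocks at scale $i$, and each element belongs to $2\ell$ blocks. Each prefix is a disjoint union of at most one block from each scale.

Apply the result of [4] to the vectors

$$b_p=\frac1{\sqrt3}\Big(\mathbf f_p,\ \big(\ell^{-1/2}\,\mathbf 1[p\in Z]\,z_p\big)_{Z}\Big),$$

where $Z$ ranges over the blocks. Their lengths are at most one.

Apply (8) to the first group of coordinates. For real coefficients $c_p$, it gives $\big(\mathbb E(\sum_pc_p\varepsilon_p)^4\big)^{1/2}\le C\sum_pc_p^2$. Minkowski's inequality, applied to the squared coordinates of $z(Z)$, then gives

$$\big(\mathbb E\|z(Z)\|^4\big)^{1/2}\le C\sum_{p\in Z}\|z_p\|^2\le C|Z|.$$

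Consequently,

$$\mathbb E\max_A\|z(A)\|\le\sum_{i<\ell}\Big(\sum_{Z\text{ at scale }i}\mathbb E\|z(Z)\|^4\Big)^{1/4}\le C\sum_{i<\ell}2^{(\ell+i)/4}\le C2^{\ell/2}.$$

By Markov's inequality, the first claim holds for all prefixes with probability at least $3/4$.

For a prefix $A$ and a test vector $u$, let $\theta$ equal $\sqrt{3\ell}\,u$ on the blocks forming $A$, and zero elsewhere. Then $\langle\theta,Y\rangle=\langle z(A),u\rangle$ and $\|\theta\|\le\sqrt3\,\ell\|u\|$. Use (8) with $y^2=80\ln(2^{\ell+3}/\omega_u)$. There are at most $2^\ell$ nonempty prefixes, so the total failure probability is at most $\sum_u\omega_u/4\le1/4$.

Both claims can be checked directly. We repeat the draw until they hold. □

*Proof of Lemma 5.* For $r\ge0$, let $G_r$ consist of the elements whose smaller rank in the two orders lies in $[2^r,2^{r+1})$. Then $|G_r|\le2^{r+1}$, and a prefix $A$ meets $G_r$ only if $2^r\le|A|$. Divide $G_r$ into the classes

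$$G_{r0}=\{p\in G_r:|a_p|\le1\},\qquad G_{rh}=\{p\in G_r:2^{h-1}<|a_p|\le2^h\}\quad(h\ge1).$$

Put $\ell_r=r+2$ and $F_r=\lceil2C_0\ell_r^2\rceil+2$, where $C_0$ is the absolute constant in (11) below. In each class $G_{rh}$ with $h\ge1$, call an element *forced* if it is among the first $F_r$ elements of that class in either order. Give each forced element the sign $-\operatorname{sgn}a_p$.

Let $R_r$ be the set of unforced elements of $G_r$. Sign it by Lemma 8 with $\ell=\ell_r$ and

$$z_p=(v_p,\ 2^{-h}a_p\mathbf f_h)/\sqrt2\qquad(p\in G_{rh}).$$

Use the test vectors $(u,0)$ with weights $\omega_u/2$. For each nonempty class $G_{rh}$, also use $(0,\mathbf f_h)$ with weight $2^{-\ell_r}$. These weights sum to at most one.

For every prefix $A$ of $B$, the set $A\cap R_r$ is a prefix of $R_r$. Thus

$$\|\sigma(A\cap R_r)\|\le C2^{r/2}, \tag{9}$$

$$|\langle\sigma(A\cap R_r),u\rangle|\le C\ell_r^2\sqrt{\ln(3/\omega_u)}\,\|u\|, \tag{10}$$

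$$\Big|\sum_{p\in A\cap R_r\cap G_{rh}}\varepsilon_pa_p\Big|\le C_0\ell_r^22^h. \tag{11}$$

The constant $C_0$ comes from Lemma 8 and does not depend on $F_r$.

Fix a nonempty prefix $A$, and write $m=m(A)$. A class $G_{rh}$ meeting $A$ has $r\le\log_2m$ and $h\le1+2\log_2m$. It contains at most $2F_r$ forced elements. Hence $A$ contains at most $C\ln^4(2m)\le Cm^{1/4}$ forced elements. Summing (9) and (10) over $r\le\log_2|A|$, and adding the forced elements by the triangle inequality, proves (3) and (4).

To prove (5), we claim that each class $G_{rh}$ with $h\ge1$ that meets $A$ satisfies

$$\sum_{p\in A\cap G_{rh}}\varepsilon_pa_p\le-\max_{p\in A\cap G_{rh}}|a_p|.$$

This is clear if all elements of $A\cap G_{rh}$ are forced. Otherwise, $A$ contains the first $F_r$ elements of the class in one of the orders. By (11), the sum is then at most

$$-F_r2^{h-1}+C_0\ell_r^22^h\le-2^h,$$

which proves the claim.

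The classes with $h=0$ contribute at most $|A|$ in total. The left side of (5) is therefore at most $|A|-a(A)$ if $a(A)>1$. If $a(A)\le1$, it is at most $|A|\le2|A|-a(A)$. □

*Proof of Theorem 3.* Run Algorithms 1 and 2. Fix $t$, and use the notation of Section 3.1. We sum only over indices with $A_i\ne\emptyset$, without renumbering them. Write $m_i=m(A_i)$, where the numbers $a_p$ are those used to sign $B_i$.

Since $g_{J_j}=\sum_{i<j}\sigma(A_{ij})$, we have

$$\|\sigma(P_t)\|^2=\sum_j\|\sigma(A_j)\|^2+\sum_j\sum_{p\in A_j}\varepsilon_pa_p+2\sum_{i<j}\big\langle\sigma(A_i)-\sigma(A_{ij}),\,\sigma(A_j)\big\rangle. \tag{12}$$

By (3), the first sum is at most $C\sum_jm_j$. By (5), the second is at most $\sum_j(2|A_j|-a(A_j))$.

Consider a nonzero term of the third sum. Lemma 4 gives $j-i\le\lambda(|A_i|)\le\lambda(m_i)$. The vector $\sigma(A_i)$ was a test vector for $B_j$, and so was $\sigma(A_{ij})$ unless $A_{ij}$ is empty. Their weights $\omega$ are at least $1/(8\lambda(m_i)^2m_i^2)$, so $\ln(3/\omega)\le C\lambda(m_i)$. Both vectors have length at most $C\sqrt{m_i}$, by (3) and the monotonicity of $m(\cdot)$ under inclusion.

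Let $M=\max(m_i,m_j)$. By (4), the absolute value of the term is at most

$$C\,m_j^{1/4}\sqrt{m_i\lambda(m_i)}\le C\,M^{3/4}\sqrt{\lambda(M)}.$$

Charge the term to an index attaining $M$. The other index is within distance $\lambda(M)$ of it. An index $i$ therefore receives at most $2\lambda(m_i)$ charges, with total at most

$$Cm_i^{3/4}\lambda(m_i)^{3/2}\le Cm_i.$$

Substituting in (12), we obtain, for an absolute constant $C_1$,

$$\|\sigma(P_t)\|^2\le\sum_j\Big((C_1+2)|A_j|+C_1\sqrt{a(A_j)}-a(A_j)\Big).$$

Now $C_1\sqrt a-a\le C_1^2/4$ for all $a\ge0$, and $|A_j|\ge1$. The right side is therefore at most $(C_1+2+C_1^2/4)|P_t|$.

The tree has polynomially many nodes and test vectors, which gives the running time. □

**Lemma 9.** *Let $x$ be a fractional assignment, and let $u_{pn}$ be vectors with $\|u_{pn}\|\le1$. An assignment $X$ satisfying*

$$\Big\|\sum_{p\in P_t}\sum_{n\in N}(X_{pn}-x_{pn})u_{pn}\Big\|\le C\sqrt{|P_t|}\qquad\forall t$$

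*can be found in an expected polynomial number of operations.*

*Proof.* Let $q=\lceil\log_2(|N||P|)\rceil$. Round each $x_{pn}$ up or down to a multiple of $2^{-q}$, preserving zeros and each patient's total. The resulting error in period $t$ is at most $|P_t||N|2^{-q}\le\sqrt{|P_t|}$.

For $i=q,q-1,\dots,1$, all entries are multiples of $2^{-i}$, and we proceed as follows. Each patient has an even number, at most $2^i$, of entries that are odd multiples of $2^{-i}$. Pair these entries. For each pair $(n,n')$, create an item with stay $I_p$ and vector $(u_{pn}-u_{pn'})/2$. Sign all items by Theorem 3.

If the pair receives sign $\varepsilon$, add $\varepsilon2^{-i}$ to $x_{pn}$ and subtract it from $x_{pn'}$. The result is a fractional assignment whose entries are multiples of $2^{1-i}$. At most $2^{i-1}|P_t|$ items are present in period $t$, so this step has error at most $C2^{-i/2}\sqrt{|P_t|}$. Summing over $i$ proves the lemma. □

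*Proof of Theorem 1.* Identify a random variable $d$ with the vector $(\sqrt{\phi^\xi}d^\xi)_{\xi\in\Xi}$, whose squared length is $\mathbb Ed^2$. For part (a), give each nurse a separate block of coordinates. Let $u_{pn}$ equal $(d_{pn},e_{pn},1)/\sqrt3$ in block $n$ and zero elsewhere. Lemma 9 gives (1).

For part (b), put $z_p=(d_p,e_p,1)$. Start with one team consisting of all nurses and holding all patients. Recursively divide a team of $\nu\ge2$ nurses into teams of sizes $\lfloor\nu/2\rfloor$ and $\lceil\nu/2\rceil$. Divide its patient set $Q$ by Lemma 9 with two options, using the vectors $z_p/\sqrt3$ and $0$ and fractions proportional to the team sizes.

Fix $t$. For a team, let $\bar z=\nu^{-1}\sum_{p\in Q\cap P_t}z_p$, and let $\kappa=|Q\cap P_t|/\nu$ be the last coordinate of $\bar z$. Primes refer to either subteam. Since $\nu/3\le\nu'\le2\nu/3$, Lemma 9 gives an absolute constant $\gamma$ with

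$$\|\bar z'-\bar z\|\le\gamma\sqrt{\kappa/\nu}.$$

In particular, $\kappa'\le\kappa+\gamma\sqrt{\kappa/\nu}$, so $\sqrt{\kappa'}\le\sqrt\kappa+\gamma/(2\sqrt\nu)$.

Along the sequence of divisions leading to one nurse,

$$\sum\nu^{-1/2}\le\frac{2^{-1/2}}{1-\sqrt{2/3}}<4.$$

Hence $\sqrt\kappa\le\sqrt{k_t}+2\gamma$ throughout the sequence. The distance between the first and last values of $\bar z$ is $\delta_{tn}$, and it is at most $4\gamma(\sqrt{k_t}+2\gamma)$. □

*Proof of Theorem 7.* Assign each admitted patient to a nurse with the least current workload. Because care is at most $1$, an admission preserves the property that any two workloads differ by at most $1$. Discharging the patients of a node restores an earlier state. This assignment has overload at most $1$.

Now consider an assignment with spread at most $s$, and fix one nurse. We follow a path from the root. Let $y_i$ be her caseload minus the average caseload after the patients of the first $i$ nodes have been admitted, with $y_0=0$. Then $|y_i|\le s$. If she receives $c$ patients of the node at level $i$, then

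$$\Delta_i=y_{i+1}-y_i=c-b/|N|.$$

Above the last level, this node therefore has a child labeled $y_{i+1}$, and we move to that child. Since $1/3\le b/|N|\le1/2$, we have $|\Delta_i|\ge1/3$.

We use the identity $2y_i\Delta_i=y_{i+1}^2-y_i^2-\Delta_i^2$. At the end of the path, her workload exceeds the average by

$$\sum_{i=0}^{2k-1}\frac12\Big(1-\frac{y_i}{s}\Big)\Delta_i=\frac{y_{2k}}2-\frac{y_{2k}^2}{4s}+\frac1{4s}\sum_{i=0}^{2k-1}\Delta_i^2\ \ge\ \frac{k}{18s}-\frac{3s}4 .$$

Finally, suppose an assignment satisfies (6). In any period $t$, the earliest $|N|\lfloor k_t\rfloor$ of the patients present form either the empty set or the entire patient set of some period. By (6), each nurse has exactly $\lfloor k_t\rfloor$ of them. Every caseload in period $t$ thus lies between $\lfloor k_t\rfloor$ and $\lceil k_t\rceil$. The spread is at most $1$, so (7) applies with $s=1$. □
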